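# k-Clustering for Every Symmetric Norm at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for $n$ points in any metric space and any fixed $\epsilon>0$, one can compute in $O(nk+n^{\epsilon}k^2)$ time a list of $O(n^\epsilon)$ sets of $k$ centers that, with probability $0.99$, contains a constant factor approximation for *every* symmetric norm of the vector of distances. The algorithm samples a small summary adaptively and then picks $k$ centers from it by a greedy rule, without linear programming. The same rule gives a deterministic polynomial time $(40.5+\epsilon)$-approximation for minimum-norm $k$-clustering, improving the factor $408+\epsilon$ of Chakrabarty and Swamy [CS19]. We also show that a list of polynomial size, and polynomially many evaluations of the norm, are unavoidable.

## 1 Introduction

The $k$-means, $k$-median and $k$-center problems differ only in how they combine the distances from the data points to their nearest centers. Their common generalization is *minimum-norm $k$-clustering*. The input is a set $X$ of $n$ points in a metric space (repetitions are allowed), an integer $k\ge1$, and a *symmetric norm* on $\mathbb R^n$, that is, a norm invariant under permutations and sign changes of the coordinates. The goal is a set $C\subseteq X$ of at most $k$ centers minimizing

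$$\phi(C)=\|D_C\|,\qquad\text{where } D_C=\big(d(x,C)\big)_{x\in X}.$$

We write $C_{OPT}$ for an optimal solution. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms give $k$-median, $k$-means (up to a square root) and $k$-center. Other examples are the norm $\mathrm{Top}_\ell$, which sums the $\ell$ largest absolute values, and nonnegative combinations of these norms, which give *ordered $k$-median*.

Every such objective is determined by the *tail counts*

$$N_C(r)=|\{x\in X: d(x,C)>r\}|,\qquad r\ge 0.$$

So are objectives that are not norms, such as quantiles or costs with outliers removed. We therefore work with tail counts directly.

Computing a distance takes unit time; in Euclidean space, running times should be multiplied by the dimension. The norm is given by an oracle that evaluates it on a list of values with multiplicities. We count oracle calls separately.

### 1.1 Previous Work

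Arthur and Vassilvitskii [AV07] proved that $k$ adaptively sampled centers give an $O(\log k)$-approximation for $k$-means. Our starting point is the paper of Aggarwal, Deshpande and Kannan [ADK09]. They proved that $O(k)$ such centers give a constant factor, and they extracted $k$ centers by linear programming, in total time $O(nk+\mathrm{poly}(k,\log n))$. They expected the approach to apply to many other objectives, and noted an extension to $\ell_p$ in which the number of samples is exponential in $p$. For $k$-means, the linear program was later replaced by local search [LS19, CGPR20]. For metric $k$-median, every constant factor approximation needs $\Omega(nk)$ time [MP02].

Less is known for other norms. Constant factors for ordered $k$-median come from linear programming [BSS18, CS19]. For an arbitrary symmetric norm, Chakrabarty and Swamy [CS19] obtain $408+\epsilon$, the best ratio we know of. They solve and round a linear program for each of polynomially many guesses. Pulyassary and Swamy [PS26] recently extended adaptive sampling to arbitrary symmetric norms, but their constant factor guarantee is bi-criteria: it uses more than $k$ centers.

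With $O(k\log n)$ centers, one solution can be good for all symmetric norms [GM06]. With $k$ centers one needs a list of solutions. Gupta, Moondra and Singh [GMS25] study the size of such lists, which they call *portfolios*.

Our algorithms use several earlier ideas. The sampling step combines the successive sampling of Mettu and Plaxton [MP02] with the rule of Ding, Yu and Wang [DYW19] of picking a random point among the farthest ones. Its analysis follows the good and bad clusters of [ADK09]. Choosing the heaviest ball of a given radius goes back to Charikar et al. [CKMN01]. Locating a center by descending through smaller and smaller heavy balls is due to Mettu and Plaxton [MP03]; see also [DS24]. Guessing a rounded version of the optimal distance vector is standard [CS19].

### 1.2 Our Results

In Section 2, we sample in $O(nk)$ time a weighted summary of the data that is good for all symmetric norms simultaneously.

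Section 3 contains the main new argument. We give a greedy rule that receives a budget on the tail count at each scale. If some $k$ centers meet the budgets with a certain amount of slack, the rule meets them at nine times the radius, *without opening more than $k$ centers* (Theorem 2). The greedy algorithms of [MP03, DS24] compare balls of different radii through a value defined by the objective. Our rule never makes this comparison, and its analysis is an exchange argument in which no objective appears.

In Section 4, we try all budgets and obtain three results.

- In $O(nk+n^\epsilon k^2)$ time, and without seeing the norm, we compute $O(n^\epsilon)$ solutions that include an $O(1)$-approximation for every symmetric norm (Theorem 3). For $k\le n^{1-\epsilon}$ the time is $O(nk)$, which is optimal even for $k$-median alone.
- A similar list approximates the entire distribution of distances. For *every* set $O$ of $k$ centers it contains a solution $C$ with $N_C(164r)=O(N_O(r))$ for all $r$ (Theorem 4).
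- In polynomial time we obtain a deterministic $(40.5+\epsilon)$-approximation for any symmetric norm (Theorem 5).

The hidden constants depend on $\epsilon$ and are large. We do not improve the known ratios for particular objectives such as $k$-means.

In Section 5, we show that any constant factor requires $n^{\Omega(1)}$ list members and $n^{\Omega(1)}$ evaluations of the norm, even on the line.

## 2 Bi-criteria Approximation for All Norms

Sampling a point in proportion to its cost requires knowing the objective. The following algorithm uses only the order of the distances. Throughout the paper, $d(x,\emptyset)=\infty$ and ties are broken arbitrarily.

> **Adaptive sampling by rank**
>
> Input: a set $X$ of $n$ points and $k\ge 1$.
> Output: a set $S\subseteq X$ and a map $\sigma:X\to S$.
>
> Let $X_0=X$. For $j=0,1,\dots$, while $m_j=|X_j|>0$, do:
>
> 1. Set $Y=\emptyset$. Repeat $t_j=4k+8j+48$ times: among the $\lfloor m_j/2\rfloor+1$ points of $X_j$ farthest from $Y$, pick one uniformly at random and add it to $Y$.
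> 2. Let $X_{j+1}$ consist of the $\lfloor m_j/2\rfloor$ points of $X_j$ farthest from $Y$.
> 3. For $x\in X_j\setminus X_{j+1}$, let $\sigma(x)$ be the point of $Y$ nearest to $x$.
>
> Return $\sigma$ and $S=\sigma(X)$.

**Theorem 1.** *The algorithm runs in $O(nk)$ time, and $|S|=O(k\log n+\log^2n)$. With probability at least $0.99$, every set $O$ of at most $k$ points of the metric space and every $r\ge0$ satisfy*

$$|\{x\in X: d(x,\sigma(x))>2r\}|\le 4N_O(r).\tag{1}$$

We first analyze one phase. Let $\delta_j$ be the least $\delta$ such that, after removing at most $m_j/4$ points, $X$ can be partitioned into at most $k$ parts of diameter at most $\delta$.

**Lemma 1.** *With probability at least $1-e^{-j-6}$, every $x\in X_j\setminus X_{j+1}$ has $d(x,\sigma(x))\le\delta_j$.*

*Proof.* Fix a partition attaining $\delta_j$. Call a part *good* if it contains a point of $Y$, and *bad* otherwise. Call the phase *finished* once at most $\lfloor m_j/2\rfloor$ points of $X_j$ are farther than $\delta_j$ from $Y$. A finished phase stays finished and satisfies the conclusion. If all parts are good, the phase is finished.

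Before the phase is finished, every candidate in step 1 is farther than $\delta_j$ from $Y$, so none lies in a good part. There are more than $m_j/2$ candidates, and at most $m_j/4$ of them lie in no part. Hence the pick makes a bad part good with probability at least $1/2$.

Call a step successful if it makes a bad part good or the phase is already finished. Each step succeeds with conditional probability at least $1/2$, and $k\le t_j/4$ successes finish the phase. By the Azuma–Hoeffding inequality, the failure probability is at most $e^{-t_j/8}\le e^{-j-6}$. ∎

*Proof of Theorem 1.* With linear time selection, phase $j$ takes $O(m_jt_j)$ time. Since $m_j\le n/2^j$, the bounds on time and size follow.

With probability at least $0.99$, the conclusion of Lemma 1 holds in all phases. Assume that it does, and that the left side of (1) is nonzero. Let $j$ be the first phase that maps a point to distance more than $2r$. Then $\delta_j>2r$. The points within distance $r$ of $O$ split into at most $k$ parts of diameter at most $2r$, so $N_O(r)>m_j/4$. All points counted on the left of (1) lie in $X_j$, so there are at most $m_j$ of them. ∎

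The following standard facts convert tail counts into norms.

**Proposition 1.** *Let $u,v\in\mathbb R^n$ be nonnegative. Then*

$$\mathrm{Top}_\ell(v)=\int_0^\infty\min\big(\ell,\,|\{i:v_i>r\}|\big)\,dr .$$

*If $\mathrm{Top}_\ell(u)\le\alpha\,\mathrm{Top}_\ell(v)$ for all $\ell\le n$, then $\|u\|\le\alpha\|v\|$ for every symmetric norm.*

*Proof.* The integrand counts how many of the $\ell$ largest entries exceed $r$. The second statement is Ky Fan's dominance theorem [Bha97, Chapter IV]. ∎

In particular, (1) implies that the vector $E=(d(x,\sigma(x)))_{x\in X}$ satisfies, for every symmetric norm,

$$\|E\|\le 8\,\phi(C_{OPT}).\tag{2}$$

## 3 Picking k Centers from S

Any map $\sigma$ from $X$ onto a set $S$, including the identity, defines a weighted instance. Give $y\in S$ the weight $w(y)=|\sigma^{-1}(y)|$, and let

$$D'_C=\big(d(\sigma(x),C)\big)_{x\in X},\qquad \phi'(C)=\|D'_C\|,\qquad N'_C(r)=w(\{y\in S:d(y,C)>r\}).$$

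Fix radii $\rho_s=\rho_0/3^s$ for the *levels* $s=0,\dots,H$. For $x\in S$, let

$$B_s(x)=\{y\in S:d(x,y)\le\rho_s\},\qquad \mu_s(x)=w(B_s(x)).$$

> **Greedy selection with budgets**
>
> Input: the weighted set $S$ and budgets $b_0,\dots,b_H\in[0,\infty]$.
> Output: a set $C\subseteq S$.
>
> Let $C=\emptyset$. For $s=0,\dots,H$, repeat the following while $N'_C(9\rho_s)>b_s$:
>
> 1. Let $v_s$ maximize $\mu_s(x)$ among the $x\in S$ with $d(x,C)>8\rho_s$.
> 2. For $t=s+1,\dots,H$, let $v_t$ maximize $\mu_t(x)$ among the $x\in S$ with $d(x,v_{t-1})\le8\rho_t$.
> 3. Add $v_H$ to $C$.
>
> Return $C$.

**Theorem 2.** *Let $O\subseteq S$ be a nonempty set of at most $k$ points. Put $n_t=N'_O(\rho_t)$ and*

$$q_t=\begin{cases}n_t&\text{if }b_t<\infty,\\ n_t-N'_O(15\rho_t)&\text{if }b_t=\infty.\end{cases}$$

*Suppose that*

$$b_s\ \ge\ n_s+\sum_{t<s}q_t\qquad\text{for all }s.\tag{3}$$

*Then the output has $|C|\le k$, and $N'_C(9\rho_s)\le b_s$ for all $s$.*

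The idea is to spend one center of $O$ for each center that we open. Either the spent center is close to a center of ours, or the weight around it is at most that of a ball which $O$ itself serves badly. The difficulty is that a later center of ours may land next to a center of $O$ that is already spent. We handle this by an exchange that needs no new ball.

Call one execution of steps 1–3 a *descent*. In Lemmas 2 and 4, the descent $v_s,\dots,v_H$ starts at level $s$, and $C$ is the set of centers opened before it.

**Lemma 2.** *For $s\le t\le H$, we have $d(v_t,v_H)\le4\rho_t$ and $d(v_t,C)>8\rho_t$. For each fixed $t$, the balls $B_t(v_t)$ of different descents are disjoint.*

*Proof.* For $t\le t'$,

$$d(v_t,v_{t'})\le\sum_{i=t+1}^{t'}8\rho_i=4(\rho_t-\rho_{t'}).$$

This gives the first bound. It also gives $d(v_t,C)>8\rho_s-4(\rho_s-\rho_t)\ge8\rho_t$. The level-$t$ point of an earlier descent is within $4\rho_t$ of $C$. It is therefore more than $4\rho_t$ from $v_t$, and the two balls are disjoint. ∎

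Thus every descent opens a new center, and the algorithm terminates.

Suppose a descent has a level $t$ with $d(v_t,O)>2\rho_t$. For the first such $t$, we call $B_t(v_t)$ the *witness* of the descent, and $t$ the level of the witness.

**Lemma 3.** *Every point of a level-$t$ witness is farther than $\rho_t$ from $O$, and within $5\rho_t$ of the center opened by its descent. The level-$t$ witnesses are disjoint and have total weight at most $q_t$.*

*Proof.* The distance bounds and disjointness follow from the definition and Lemma 2. So the total weight is at most $n_t$.

If $b_t=\infty$, no descent starts at level $t$. A descent with a level-$t$ witness then has $d(v_{t-1},O)\le2\rho_{t-1}=6\rho_t$. The points of its witness are within $\rho_t+8\rho_t+6\rho_t=15\rho_t$ of $O$, so the total weight is at most $n_t-N'_O(15\rho_t)$. ∎

**Definition 1.** *Given the current set $C$, a number $m$* caps *$o\in O$ at level $t$ if $\mu_t(o)\le m$, and $\mu_t(x)\le m$ for every $x\in S$ with $d(x,o)\le2\rho_t$ and $d(x,C)>8\rho_t$.*

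This property is preserved when $m$ increases or $C$ grows.

**Lemma 4.** *Let $o\in O$ and $s\le t\le H$.*

*(a) If $d(o,C)>8\rho_s$, then $\mu_s(v_s)$ caps $o$ at level $s$.*

*(b) If $t>s$ and $d(o,v_{t-1})\le2\rho_{t-1}$, then $\mu_t(v_t)$ caps $o$ at level $t$.*

*(c) If $m$ caps $o$ at a level $\lambda\le t$, and $d(o,v_t)\le2\rho_t$, then $\mu_t(v_t)\le m$.*

*Proof.* In (a), all points mentioned in Definition 1 are candidates in step 1. In (b), they are all within $2\rho_t+2\rho_{t-1}=8\rho_t$ of $v_{t-1}$, so they are candidates in step 2.

For (c) with $\lambda=t$, Lemma 2 lets us take $x=v_t$ in Definition 1. If $\lambda<t$, then $3\rho_t\le\rho_\lambda$. Hence $B_t(v_t)\subseteq B_\lambda(o)$, and $\mu_t(v_t)\le\mu_\lambda(o)\le m$. ∎

We maintain the following invariant between descents, where $s$ is the current level of the outer loop.

**Invariant.** There is a set $U\subseteq O$ of *spent* centers with $|U|=|C|$. Each $o\in U$ has a label $\lambda(o)\in\{0,\dots,H+1\}$, and:

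- **(I1)** If $\lambda(o)>s$, then $d(o,C)\le6\rho_{\lambda(o)-1}$.
- **(I2)** If $\lambda(o)\le H$, then $o$ is assigned the witness $Q(o)$ of a completed descent. The level of $Q(o)$ is at most $\lambda(o)$, and $w(Q(o))$ caps $o$ at level $\lambda(o)$. Different spent centers are assigned witnesses of different descents.

The invariant holds initially with $U=\emptyset$, and it is preserved when $s$ increases.

**Lemma 5.** *If the invariant holds and $N'_C(9\rho_s)>b_s$, then some $o\in O\setminus U$ has $d(o,C)>8\rho_s$.*

*Proof.* Suppose not. Let $W_t\le q_t$ be the total weight of the level-$t$ witnesses produced so far. We split the points $y$ with $d(y,C)>9\rho_s$ into two groups.

The first group consists of those with $d(y,O)>\rho_s$. By Lemma 3, the level-$s$ witnesses account for weight $W_s$ among the points farther than $\rho_s$ from $O$, and they lie within $5\rho_s$ of $C$. So the first group has weight at most $n_s-W_s$.

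A point of the second group lies in $B_s(o)$ for some $o\in O$ with $d(o,C)>8\rho_s$. By our supposition $o\in U$, and by (I1) we have $\lambda(o)\le s$. By (I2),

$$\mu_s(o)\le\mu_{\lambda(o)}(o)\le w(Q(o)).$$

These witnesses belong to different descents and have level at most $s$. So the second group has weight at most $\sum_{t\le s}W_t$.

Adding the two bounds and using (3),

$$N'_C(9\rho_s)\le n_s+\sum_{t<s}W_t\le b_s,$$

a contradiction. ∎

**Lemma 6.** *Each descent preserves the invariant.*

*Proof.* Let $C$ be the set before the descent. We walk through the levels $t=s,\dots,H$ while *holding* one center $o\in O\setminus U$. On arrival at level $t$, we require:

$(*)$ $\mu_t(v_t)$ caps $o$ at level $t$; and if $t>s$, then $d(o,v_{t-1})\le2\rho_{t-1}$.

At $t=s$, Lemmas 5 and 4(a) provide such a center. At each level there are three cases.

*Case 1: $d(v_t,O)>2\rho_t$.* Then $B_t(v_t)$ is the witness of this descent. Add $o$ to $U$ with $\lambda(o)=t$ and $Q(o)=B_t(v_t)$, and end the walk.

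Otherwise, choose $o'\in O$ with $d(o',v_t)\le2\rho_t$.

*Case 2: $o'\notin U$.* Hold $o'$ in place of $o$. The two may be equal.

*Case 3: $o'\in U$.* We claim that $\lambda(o')\le t$. This is clear if the label was assigned earlier in the present walk. If it was assigned before the walk and $\lambda(o')>t$, then (I1) gives $d(o',C)\le6\rho_t$. Then $d(v_t,C)\le8\rho_t$, contradicting Lemma 2.

By the claim and Lemma 4(c), $\mu_t(v_t)\le w(Q(o'))$. By $(*)$, the number $w(Q(o'))$ therefore caps $o$ at level $t$. Replace $o'$ by $o$ in $U$, set $\lambda(o)=t$, and transfer the witness $Q(o')$ to $o$. Its level is at most $\lambda(o')\le t$, as required. Now hold $o'$.

In Cases 2 and 3, if $t<H$, then Lemma 4(b) gives $(*)$ at the next level. If $t=H$, add the held center to $U$ with label $H+1$, and end the walk.

The walk increases $|U|$ by exactly one, and (I2) holds when the descent is complete. It remains to check (I1) for the new labels. A center $o$ that received a label $\lambda>s$ has $d(o,v_{\lambda-1})\le2\rho_{\lambda-1}$. By Lemma 2, it is within $6\rho_{\lambda-1}$ of the new center $v_H$. ∎

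*Proof of Theorem 2.* By the invariant, $|C|=|U|\le|O|\le k$ at all times. The algorithm leaves level $s$ only when $N'_C(9\rho_s)\le b_s$, and later centers cannot increase this count. ∎

## 4 Guessing the Budgets

We run the greedy rule on every rounded sequence of budgets, and discard a run if it tries to open more than $k$ centers.

**Lemma 7.** *For every $\epsilon>0$ there is an integer $T\ge2$ for which the following holds. In time $O\big((3^Hn)^\epsilon\,|S|^2(H+1)\big)$ one can list $O((3^Hn)^\epsilon)$ subsets of $S$, each of size at most $k$. For every $O\subseteq S$ with $|O|\le k$ and $N'_O(\rho_0)=0$, some listed set $C$ satisfies*

$$N'_C(27r)\le5T\,N'_O(r)\qquad\text{for all }r\ge\rho_H.\tag{4}$$

*Proof.* Consider all sequences $0=z_0\le z_1\le\dots\le z_H$ with values in $\{0,1,T,\dots,T^{\lceil\log_Tn\rceil}\}$. Call level $s$ *active* if $s=H$ or $z_s<z_{s+1}$. Run the greedy rule with $b_s=5z_s$ at active levels and $b_s=\infty$ elsewhere.

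Put $J=\lceil\log_Tn\rceil+1$. By the binomial theorem, for every $\theta>0$, the number of sequences is

$$\binom{H+J}{J}\le(1+\theta)^H(1+1/\theta)^J.$$

Take $\theta=3^\epsilon-1$, and then $T$ with $T^\epsilon\ge1+1/\theta$. The count is $O((3^Hn)^\epsilon)$. Each run takes $O(|S|^2(H+1))$ time, including the computation of all $\mu_s(x)$.

Given $O$, let $z_s$ be $n_s$ rounded up to an allowed value, so that $n_s\le z_s\le Tn_s$. We check (3) at an active level $s$.

- The active levels $t<s$ have distinct values $z_t<z_s$. They contribute at most $z_s$ to $\sum_{t<s} q_t$.
- An inactive level $t<s$ counts the points $y$ with $\rho_t<d(y,O)\le15\rho_t$. A point is counted at no more than three such levels, and only if $d(y,O)>\rho_s$. These levels contribute at most $3n_s$.

So the right side of (3) is at most $5z_s$, and Theorem 2 applies.

For any level $s$, let $s'\ge s$ be the first active level. Then $z_{s'}=z_s$, and

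$$N'_C(9\rho_s)\le N'_C(9\rho_{s'})\le5z_s\le5Tn_s.$$

If $\rho_{s+1}\le r<\rho_s$, this gives $N'_C(27r)\le N'_C(9\rho_s)\le5Tn_s\le5TN'_O(r)$. If $r\ge\rho_0$, it gives $N'_C(27r)=0$. ∎

For norms, $O(\log n)$ levels suffice, and they can be chosen without knowing the norm. Farthest-first traversal [Gon85] finds in $O(|S|k)$ time a set $G\subseteq S$ of at most $k$ points, with radius $g=\max_{y\in S}d(y,G)$, such that any $k$ centers leave some point of $S$ at distance at least $g/2$. If $g=0$, then $G$ is optimal for the weighted instance under every norm, and we use it. So assume $g>0$.

**Lemma 8.** *Let $0<\eta\le1$ and $\rho_0=ng$, and let $H$ be least with $\rho_H\le\eta g/(54n)$. Then $3^H=O(n^2/\eta)$. For every symmetric norm, an optimal solution $O\subseteq S$ of the weighted instance satisfies*

$$N'_O(\rho_0)=0\qquad\text{and}\qquad 27\rho_H\,\ell\le\eta\,\mathrm{Top}_\ell(D'_O)\quad\text{for all }\ell\le n.$$

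*Proof.* The bound on $3^H$ is immediate. Scale the norm so that the unit coordinate vectors have norm $1$. It then lies between $\ell_\infty$ and $\ell_1$, so $\|D'_O\|_\infty\le\phi'(O)\le\phi'(G)\le ng$. Also $\mathrm{Top}_\ell(D'_O)\ge\|D'_O\|_\infty\ge g/2$, while $27\rho_H\ell\le\eta g/2$. ∎

**Theorem 3.** *For every $\epsilon>0$ there is a constant $\alpha$ and a randomized algorithm that, given only $X$ and $k$, lists $O(n^\epsilon)$ sets of at most $k$ centers in $O(nk+n^\epsilon k^2)$ time. With probability at least $0.99$, simultaneously for all symmetric norms, the listed set $C$ minimizing $\phi'$ satisfies*

$$\phi(C)\le\alpha\,\phi(C_{OPT}).$$

*Finding this set takes one evaluation of the norm per list member.*

*Proof.* Compute $S$ and $\sigma$ by Theorem 1, and assume (1). Choose the levels by Lemma 8 with $\eta=1$, and apply Lemma 7 with $\epsilon/4$. Since $3^Hn=O(n^3)$ and $|S|=O(k\log^2n)$, the time and list size are as claimed.

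Fix a norm, and let $O$ be optimal for the weighted instance. By Proposition 1 and Lemma 8, the listed set satisfying (4) has

$$\mathrm{Top}_\ell(D'_C)\le27\rho_H\ell+135T\,\mathrm{Top}_\ell(D'_O)\le(135T+1)\,\mathrm{Top}_\ell(D'_O)$$

for all $\ell$. So the listed set minimizing $\phi'$ has $\phi'(C)\le(135T+1)\phi'(O)$.

Move each center of $C_{OPT}$ to its nearest point of $S$. This at most doubles the distance from any point of $S$ to the centers. Together with (2), it shows that

$$\phi'(O)\le2\big(\phi(C_{OPT})+\|E\|\big)\le18\,\phi(C_{OPT}).$$

Finally, $\phi(C)\le\|E\|+\phi'(C)$, so we may take $\alpha=8+18(135T+1)$. ∎

Each evaluated vector has at most $|S|$ distinct values. For $\ell_p$ and ordered $k$-median, an evaluation takes $O(|S|\log n)$ time after $O(n)$ preprocessing, so the evaluations fit within the stated running time.

To approximate the whole distribution of distances, we use all scales. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in $X$.

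**Theorem 4.** *For every $\epsilon>0$ there is an integer $K$ and a randomized algorithm that lists $O((n\Delta)^\epsilon)$ sets of at most $k$ centers in $O(nk+(n\Delta)^\epsilon k^2)$ time. With probability at least $0.99$, for every set $O$ of $k$ points of the metric space, some listed set $C$ satisfies*

$$N_C(164r)\le K\,N_O(r)\qquad\text{for all }r\ge0.$$

*Proof.* Compute $S$ and $\sigma$, and assume (1). If $|S|=1$, output $S$. Otherwise, let $\rho_0$ be the diameter of $S$, and let $H$ be least such that $27\rho_H$ is below every nonzero distance in $S$. Then $3^H=O(\Delta)$. Apply Lemma 7 with $\epsilon/2$. By the choice of $H$, inequality (4) extends to all $r\ge0$.

Obtain $O'$ by moving each point of $O$ to its nearest point of $S$. If $d(x,O)\le r$ and $d(x,\sigma(x))\le2r$, then $d(\sigma(x),O')\le6r$. Hence (1) gives $N'_{O'}(6r)\le5N_O(r)$.

The set $C$ listed for $O'$ therefore has $N'_C(162r)\le25T\,N_O(r)$. A second use of (1) gives $N_C(164r)\le(25T+4)N_O(r)$. ∎

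This also covers outliers. Discarding the $z$ farthest points replaces each tail count $N$ by $\max(N-z,0)$. So, for every $z$ and every symmetric norm, $C$ with $Kz$ points discarded costs at most $164K$ times as much as $O$ with $z$ points discarded.

When polynomial time is allowed, we can skip the sampling and round the budgets finely.

**Theorem 5.** *For every fixed $\epsilon>0$, minimum-norm $k$-clustering has a deterministic $(40.5+\epsilon)$-approximation that uses polynomial time and polynomially many evaluations of the norm.*

*Proof.* Take $\sigma$ to be the identity, and choose the levels by Lemma 8 with a small constant $\eta$. Try all nondecreasing budget sequences whose entries are $0$ or powers of $1+\eta$ in $[1,\,2(H+1)n]$. Both the length of a sequence and the number of allowed values are $O(\log n)$, so there are polynomially many sequences. Return the best output that has between $1$ and $k$ centers.

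Let $O=C_{OPT}$, and consider the sequence obtained by rounding $\sum_{t\le s}n_t$ up to an allowed value. It satisfies (3) and has $b_0=0$. By Theorem 2, its output $C$ has at most $k$ centers. By Proposition 1,

$$
\begin{aligned}
\mathrm{Top}_\ell(D_C)&\le9\rho_H\ell+\sum_{s=1}^H9(\rho_{s-1}-\rho_s)\min(\ell,b_s)\\
&\le9\rho_H\ell+18(1+\eta)\sum_{s=1}^H\rho_s\sum_{t\le s}\min(\ell,n_t)\\
&\le9\rho_H\ell+27(1+\eta)\sum_{t=0}^H\rho_t\min(\ell,n_t)&&\text{since }\textstyle\sum_{s\ge t}\rho_s\le\frac32\rho_t .
\end{aligned}
$$

Integrating over the disjoint intervals $(\rho_t/3,\rho_t]$ gives

$$\mathrm{Top}_\ell(D_O)\ge\frac23\sum_{t=0}^H\rho_t\min(\ell,n_t).$$

With Lemma 8, we obtain $\mathrm{Top}_\ell(D_C)\le\big(40.5(1+\eta)+\eta\big)\mathrm{Top}_\ell(D_O)$ for all $\ell$. Take $\eta=\min(1,\epsilon/42)$ and apply Proposition 1. ∎

## 5 Lower Bound

The list size and the number of evaluations in Theorem 3 cannot be reduced to $n^{o(1)}$ at any fixed approximation ratio. The proof embeds a hidden-set construction, of the kind used by Svitkina and Fleischer [SF11], into a symmetric norm. Lower bounds on portfolio size for general families of vectors appear in [GMS25].

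**Theorem 6.** *For every $\alpha\ge1$ there is $c>0$ such that, for infinitely many $n$, some instance on the line with $k=O(\log n)$ has the following properties.*

*(a) Every list containing an $\alpha$-approximation for each symmetric norm has at least $n^c$ members.*

*(b) Every algorithm that finds an $\alpha$-approximation with probability at least $1/2$ for each symmetric norm makes at least $n^c/2-1$ evaluations in the worst case.*

*Proof.* Fix an integer $q>16\alpha$ and put $M=q+1$. Let $L$ be a positive multiple of $q^2$, and put $h=L/q$ and $k=L-h+1$. Place one point at $0$. For $j=1,\dots,L$, place $M^{2j}$ points at $M^{-j}$, which we call site $j$. Then $M^{2L}\le n\le M^{3L}$.

Let $a_j(v)=M^{-j}\,\mathrm{Top}_{M^{2j}}(v)$. For an $h$-subset $\tau$ of $\{1,\dots,L\}$, call a set $I$ of sites *admissible* if $|I|\le h$ and $|I\cap\tau|\le2h/q$. Define the symmetric norms

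$$\|v\|_\tau=\max_{I\text{ admissible}}\ \sum_{j\in I}a_j(v),\qquad \|v\|_*=\max_{|I|\le h}\ \sum_{j\in I}a_j(v).$$

Choose $\tau$ uniformly at random. For a fixed $I$ with $|I|\le h$, the mean of $|I\cap\tau|$ is at most $h/q$. By Hoeffding's bound for sampling without replacement [Hoe63], $I$ is inadmissible with probability at most

$$p=e^{-2h/q^2}\le n^{-c},\qquad\text{where } c=\frac{2}{3q^3\ln M}.$$

*The optimum is small.* Open centers at $0$ and at all sites outside $\tau$. Each site $i\in\tau$ contributes $M^{2i}$ distances of at most $M^{-i}$, and so adds at most $M^{-|i-j|}$ to $a_j$. Thus $a_j\le\mathbf 1[j\in\tau]+2/q$, and the optimum under $\|\cdot\|_\tau$ is at most $4h/q$.

*A fixed solution is usually bad.* The $L$ intervals $(M^{-j}/2,\,3M^{-j}/2)$ are disjoint. So any $k$ centers miss the intervals of some set $I$ of $h-1$ sites. Their distance vector has $a_j\ge1/2$ for all $j\in I$. If $I$ is admissible, its norm is at least $(h-1)/2\ge h/4$, which exceeds $\alpha$ times the optimum. Hence a fixed solution is an $\alpha$-approximation with probability at most $p$. A union bound proves (a).

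For (b), suppose the algorithm makes at most $m$ evaluations. Fix its random bits and run it with $\|\cdot\|_*$. For each queried vector $v$, fix a set attaining $\|v\|_*$. If this set is admissible, then $\|v\|_\tau=\|v\|_*$. So, with probability at least $1-(m+1)p$ over $\tau$, the run with $\|\cdot\|_\tau$ is identical and its output is not an $\alpha$-approximation. Averaging over the random bits gives $(m+1)p\ge1/2$. ∎

## 6 Conclusion

The scheme of [ADK09], which samples a small summary and then selects $k$ centers, can be carried out for all symmetric norms at once. It needs no linear program, and the norm is consulted only to choose from a short list.

Two questions remain. The term $n^\epsilon k^2$ comes from running the greedy rule separately for each budget sequence; sharing work between runs might give $O(nk)$ time for all $k$. Also, the ratio $40.5$ is still far from the $5+\epsilon$ that [CS19] obtains for ordered $k$-median. We do not know whether arbitrary symmetric norms are harder to approximate than ordered ones.
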